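# CINCO: Hardness of Learning Invertible Networks with Orthogonal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents CINCO (Catalytic INvertible COmpilation), a technique that hides a threshold circuit inside an invertible, perfectly conditioned leaky ReLU network. It shows that, at some constant depth, bias-free networks with $d\times d$ orthogonal weight matrices cannot be learned in polynomial time from Gaussian inputs, even if the entire output vector is observed without noise. The result covers improper learners and per-coordinate squared error $d^{-\eta}$ for every $\eta>0$. It assumes that constant-depth threshold circuits can compute pseudorandom functions, which follows from the decisional Diffie–Hellman assumption. For statistical query algorithms, a lower bound of $2^{d^{\Omega(1)}}$ holds unconditionally. The closest earlier hardness result used a scalar output and allowed inverse-polynomial singular values. CINCO relies on a way of computing exactly with memory that is filled with Gaussian noise and cannot be erased.

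## 1 Introduction

A generalized linear model (GLM) produces the label $y=\phi(x^\top w_*)$ from a covariate $x$. Its squared loss is usually non-convex, but an invertible activation $\phi$ loses no information, and a learner can exploit this. The AGGLIO method of Dey, Mukhoty and Kar [10] passes labels through $\phi^{-1}$ to build a graduated family of objectives that share the minimizer $w_*$. Its authors ask for an extension to networks with hidden layers.

Consider a deep model that keeps all these advantages:
$$y=f(x)=W_{L+1}\,\phi(W_L\cdots\phi(W_1x)),\qquad x\sim\mathcal N(0,I_d).\tag{1}$$
Here $\phi$ is the leaky ReLU, $L$ is a constant, and every $W_j$ is a $d\times d$ orthogonal matrix. Each layer is an invertible GLM. The map $f$ distorts distances by at most a constant factor, and its output determines the value of every hidden neuron.

With one hidden layer, far weaker conditioning assumptions lead to efficient algorithms [1, 2, 14, 15]. The hardness results for deeper networks [5, 7, 9] do not reach (1), since their networks are badly conditioned and discard intermediate values. This paper shows that (1) is nevertheless hard to learn. Invertibility and conditioning alone therefore cannot carry graduated optimization, or any other efficient method, from GLMs to deep networks.

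**Key Idea.** A hard instance must run a secret computation and reveal only its answer. A network of the form (1) has no blank memory for this purpose. Every coordinate carries Gaussian noise that cannot be removed, and anything left in a coordinate affects the output.

CINCO borrows the noisy coordinates and later restores them. Bounded operator norms allow a signal to be added to $M$ coordinates only at amplitude about $M^{-1/2}$. However, about $\sqrt M$ of those coordinates happen to lie that close to the kink of $\phi$, and they behave like blank memory. A mixed second difference cancels the contribution of all the others exactly. Exactness matters because a learner could detect any leak of inverse-polynomial size.

**Contributions.** The paper proves cryptographic hardness (Theorem 9) and an unconditional statistical query lower bound (Theorem 10) for model (1). Both also hold for networks with nearly diagonal weights in which every neuron is active about half the time. The same construction rules out learning the distribution of $y$, even to total variation distance $0.9$ (Theorem 11). For the graduated leaky softplus of [10], the paper gives a lower bound at high temperature and a quasi-polynomial algorithm at any fixed temperature (Theorems 12 and 13).

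## 2 Related Works

**Learning under Conditioning Assumptions.** Moment methods learn one-hidden-layer networks with non-degenerate weights [1, 15], including networks with vector outputs [2, 14]. Positive combinations of ReLUs can now be learned without such assumptions [11, 23]. For deeper networks, [6] gives an algorithm exponential in the number of neurons, and [8] gives an approximation scheme for random weights.

**Hardness under Gaussian Inputs.** Daniely and Vardi [9] and Chen, Gollakota, Klivans and Meka [5] proved hardness of noiseless learning by lifting Boolean problems to Gaussian space. We use their idea of switching the label off when an input coordinate is near zero, and the pairwise independence argument of [5].

The closest result is due to Daniely, Srebro and Vardi [7]. Assuming local pseudorandom generators, they show that scalar-output depth-3 ReLU networks are hard to learn even if all singular values are at least $1/\mathrm{poly}(d)$. Here all singular values equal one and the learner sees a bijection. Their result has smaller depth and tolerates random perturbation of the weights, which we do not claim.

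**Invertible Networks.** Li, Grohs and Petersen [19] prove sampling lower bounds for invertible residual networks in the uniform norm. Our obstruction is computational and concerns mean squared error. Work on normalizing flows has observed that padding with zeros destroys conditioning, and has studied Gaussian padding instead [17, 18]. Our elementary steps are additive couplings [12]. Inverting a leaky ReLU by reflection, and linearizing it by a large shift, are familiar from approximation theory [13].

**Catalytic Computation.** The pattern of adding to an uninitialized register, reading it and restoring it comes from Ben-Or and Cleve [3] and from catalytic space [4]. Those works cancel the register's contents using ring identities. CINCO has only a piecewise linear activation and bounded norms, so it relies on concentration as well. Multiplication through second differences is classical for smooth activations [20].

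## 3 Problem Setting

Fix a rational leak $\lambda\in(0,1)$ and let $\phi(t)=\max\{t,\lambda t\}$, applied coordinatewise. Vectors carry the Euclidean norm and matrices the operator norm.

**Definition 1 (Orthogonal and Balanced Networks).** A network of the form (1) is *orthogonal* if every $W_j$ is orthogonal. It is *$\theta$-balanced* if every $W_j$ is within $\theta$ of a diagonal $\pm1$ matrix, and every hidden neuron has a positive input with probability within $\theta$ of $1/2$.

A learner receives independent examples $(x,f(x))$ and may return any predictor $h$ that can be evaluated within its time bound. It *achieves error $\epsilon$* if, with probability at least $2/3$,
$$\mathrm{err}(h):=\tfrac1d\,\mathbb E\|h(x)-f(x)\|^2\le\epsilon .$$
On an orthogonal network the zero predictor has error at most one. Real numbers are read to polynomially many bits. Our reductions can be run to any such precision, and we suppress rounding.

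A *statistical query* (SQ) learner [16] sees no examples. It submits functions $Q(x,y)\in[-1,1]$ and receives $\mathbb E\,Q(x,f(x))$ up to an additive tolerance. This includes descent on approximate, bounded population gradients of any graduated objective, with any transformation of the labels.

**Definition 2 (Threshold Circuit).** An *$(n,\Delta)$-circuit* has $n$ input bits and $\Delta$ layers. Layer $j$ maps a bit vector $u$ to $\mathbf 1[A_ju\ge\vartheta_j]$, where $A_j$ and $\vartheta_j$ have integer entries in $[-n,n]$. The last layer has one gate and the others have $n$. The output $C(u)$ is $+1$ if the last gate fires and $-1$ otherwise.

**Assumption 3.** For some constant $\Delta$, there is a pseudorandom family of functions $\{0,1\}^{n_0}\to\{\pm1\}$ whose members, padded with unused inputs, are $(n,\Delta)$-circuits with $n=\mathrm{poly}(n_0)$. That is, no polynomial-time algorithm with oracle access distinguishes a random member from a uniformly random function with non-negligible advantage.

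This is the usual assumption that $\mathsf{TC}^0$ contains pseudorandom functions. Naor and Reingold [22] derive it from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

Write $\mathrm{bits}(x)=(\mathbf 1[x_2>0],\dots,\mathbf 1[x_{n+1}>0])$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(n)}$. Throughout, $n$ is large, and hidden constants may depend on $\Delta$ and $\lambda$. All our lower bounds follow from the next lemma.

**Lemma 4 (Embedding).** For every $\Delta$ there is $L=L(\Delta)$ such that the following holds for orthogonal networks, and also for $\theta$-balanced networks with any fixed $\theta>0$. There are a dimension $D$ with $n<D\le n^{O(1)}$, a constant $c\in(0,1]$, and polynomial-time computable maps $U:\mathbb R^D\to\mathbb R^D$ and $K:\mathbb R^D\to[0,\infty)$ such that, for $x\sim\mathcal N(0,I_D)$:

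1. $U_i(x)=cx_i$ for $i\le n+1$.
2. $K(x)\ge1/D$ with probability $1-o(1)$.
3. For every $(n,\Delta)$-circuit $C$, some network $f_C$ in the class, with $L$ hidden layers, satisfies w.o.p.
$$f_C(x)=U(x)+C(\mathrm{bits}(x))\,K(x)\,e_1.\tag{2}$$

The maps $U$ and $K$ and the exceptional event do not depend on $C$.

Thus a full, noiseless output vector reveals one value of $C$ and nothing else about the circuit.

**Full Proofs.** Section 4 builds the components of CINCO, and Appendix A assembles them into a proof of Lemma 4. Proofs not given in Section 5 appear in Appendices B and C.

## 4 CINCO: Method Description

We first work with programs acting on real registers $s_1,\dots,s_m$, which initially hold independent standard Gaussians. Put $\mu=\lambda^2$ and
$$\psi(t)=\phi(\phi(t))=\mu t+(1-\mu)t_+.$$
A *step* is an update
$$s_T\leftarrow s_T+A\,\psi(s_S)+q,\qquad S\cap T=\emptyset,\quad \|A\|\le\frac1{n\sqrt{|S|}},\quad\|q\|\le\frac1n.\tag{3}$$
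The set $S$ may be empty, in which case only $q$ is added.

**Definition 5 (Cost and Gain).** A vector-valued function $F$ of a set $V$ of registers has *cost $N$ and gain $\Gamma$* if the following holds. For every register set $T$ disjoint from $V$ and every matrix $B$ with $\|B\|\le1/\Gamma$, some sequence of at most $N$ steps has the net effect $s_T\leftarrow s_T+BF(s_V)$ and restores all other registers, whatever their contents. We call $F$ *cheap* if its cost is bounded independently of $n$, and its gain, its output dimension and $|V|$ are polynomial in $n$.

A gain can always be replaced by a larger one. Registers not used so far are called *fresh*.

**Lemma 6 (Closure).**

1. A constant vector $q$ has cost $1$ and gain $n\|q\|$.
2. If $F$ and $F'$ have gain $\Gamma$, then so does $F+F'$, and the costs add. For a matrix $P$, the function $PF$ has the cost of $F$ and gain $\|P\|\Gamma$.
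3. Let $F:\mathbb R^V\to\mathbb R^k$ have cost $N$ and gain $1$, and let $r$ consist of $k$ registers outside $V$. Then $\psi(r+F)$ has cost $2N+1$ and gain $n\sqrt k$.

*Proof.* The first two claims follow from the definition. For the third, add $F$ to $r$, add $B\psi(r)$ to the target in one step, and subtract $F$ from $r$. ∎

The obstacle is that $\psi$ can be applied to $r+F$, but never to $F$ alone. The next two lemmas remove the effect of $r$. Both use the following case of Bernstein's inequality. If $X$ is a sum of independent variables in $[0,B]$ and $\mathbb EX\le4$, then
$$\Pr\big(|X-\mathbb EX|>\epsilon\big)\le2e^{-\epsilon^2/(9B)}\qquad(0<\epsilon\le1).\tag{4}$$
In both lemmas $\epsilon\in(0,1]$ is any accuracy with $1/\epsilon\le n^{O(1)}$.

**Lemma 7 (Product with Exact Zeros).** Let $a$ and $b$ be cheap functions with values in $\mathbb R^k$. There is a cheap function $a\odot b$ whose $i$-th coordinate $a_i\odot b_i$ depends only on $a_i$, $b_i$ and fresh registers, such that:

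1. Whatever the fresh registers hold, $a_i\odot b_i=0$ if $a_ib_i=0$, and $a_i\odot b_i\ge0$ if $a_i,b_i\ge0$.
2. For fixed $a_i,b_i\in[0,2]$, w.o.p. over the fresh registers, $|a_i\odot b_i-a_ib_i|\le\epsilon$.

*Proof.* Let $\Gamma\ge1$ bound both gains, and set
$$M=\lceil(n\Gamma/\epsilon^2)^2\rceil,\qquad\sigma=\frac1{\Gamma\sqrt M}.\tag{5}$$
Take fresh registers $t_{ij}$ for $i\le k$ and $j\le M$. Define
$$a_i\odot b_i=\frac{\sqrt{2\pi}}{M\sigma^2}\sum_{j=1}^MJ_{ij},$$
$$J_{ij}=\frac{\psi(t_{ij}+\sigma a_i+\sigma b_i)-\psi(t_{ij}+\sigma a_i)-\psi(t_{ij}+\sigma b_i)+\psi(t_{ij})}{1-\mu}.$$
Repeating each coordinate $M$ times is a linear map of norm $\sqrt M$. The repeated versions of $\sigma a$ and $\sigma b$ therefore have gain $1$, and Lemma 6 shows that $a\odot b$ is cheap.

Clearly $J_{ij}=0$ if $a_ib_i=0$. The linear part of $\psi$ cancels, so for $a_i,b_i\ge0$,
$$J_{ij}=\int_0^{\sigma a_i}\mathbf 1[-\sigma b_i<t_{ij}+u\le0]\,du\ \in[0,\sigma a_i].$$
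This proves the first claim. It also gives
$$\sqrt{2\pi}\,\mathbb EJ_{ij}=\int_0^{\sigma a_i}\!\!\int_0^{\sigma b_i}e^{-(u+u')^2/2}\,du'\,du.$$
For $a_i,b_i\in[0,2]$, the mean of $a_i\odot b_i$ thus lies between $(1-8\sigma^2)a_ib_i$ and $a_ib_i$. Its bias is at most $32/M\le\epsilon/2$. Its summands lie in $[0,6\Gamma/\sqrt M]\subseteq[0,6\epsilon^2/n]$, so (4) bounds its deviation by $\epsilon/2$ w.o.p. ∎

Let $\mathrm{clip}(t)=\min\{t_+,1\}$ and $\mathrm{hat}(t)=(1-|t|)_+$. For $\sigma>0$,
$$\mathrm{clip}\Big(\frac t\sigma\Big)=\frac{\psi(t)-\psi(t-\sigma)-\mu\sigma}{(1-\mu)\sigma},\qquad \mathrm{hat}\Big(\frac t\sigma\Big)=\frac{\psi(t+\sigma)-2\psi(t)+\psi(t-\sigma)}{(1-\mu)\sigma}.\tag{6}$$

**Lemma 8 (Threshold Gate).** Let $F$ be cheap with values in $\mathbb R^k$. There are a cheap function $\mathrm{Gate}(F)\ge0$ and functions $\kappa_1,\dots,\kappa_k$ of fresh registers alone, such that:

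1. Whatever the registers hold, $\mathrm{Gate}(F)_i=\kappa_i$ if $F_i\ge2$, and $\mathrm{Gate}(F)_i=0$ if $F_i\le-2$.
2. W.o.p., $|\kappa_i-1|\le\epsilon$ for all $i$.

*Proof.* Let $\Gamma\ge2n\sqrt k$ bound the gain of $F$, and choose $M$ and $\sigma$ by (5). With fresh registers $r_{ij}$, put
$$a_{ij}=\mathrm{clip}(F_i+r_{ij}/\sigma),\qquad b_{ij}=\mathrm{hat}(r_{ij}/\sigma).$$
The repeated version of $\sigma F$ and the constant vector $\sigma\mathbf 1\in\mathbb R^{kM}$ both have gain $1$. Hence $a$ and $b$ are cheap by (6) and Lemma 6. Apply Lemma 7 with accuracy $\epsilon\sigma/6$. Using the same product registers in both formulas, define
$$\mathrm{Gate}(F)_i=\frac{\sqrt{2\pi}}{M\sigma}\sum_{j=1}^Ma_{ij}\odot b_{ij},\qquad\kappa_i=\frac{\sqrt{2\pi}}{M\sigma}\sum_{j=1}^M1\odot b_{ij}.$$
Terms with $|r_{ij}|\ge\sigma$ vanish exactly. In every other term, $a_{ij}=1$ if $F_i\ge2$, and $a_{ij}=0$ if $F_i\le-2$. This proves the first claim.

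By Lemma 7 and a union bound, w.o.p. $\kappa_i$ is within $\epsilon/2$ of $X_i=\frac{\sqrt{2\pi}}{M\sigma}\sum_jb_{ij}$. The mean of $X_i$ is
$$\int\mathrm{hat}(u)\,e^{-\sigma^2u^2/2}\,du\in[1-\sigma^2/2,\,1],$$
and its summands lie in $[0,3\epsilon^2/n]$. The second claim follows from (4). ∎

The parameters in both lemmas depend on their arguments only through the dimension and an upper bound on the gain.

> **Algorithm 1: CINCO**
>
> **Input:** an $(n,\Delta)$-circuit with layers $(A_j,\vartheta_j)$.
> **Output:** a network $f_C$.
>
> 1. Write $z=(s_2,\dots,s_{n+1})$ and $\delta=n^{-2}$. Use accuracy $\epsilon=1/(4n^2)$ below.
> 2. Let $G^0=\mathrm{clip}(z/\delta)$.
> 3. For $j=1,\dots,\Delta$, let $G^j=\mathrm{Gate}\big(8(A_jG^{j-1}-\vartheta_j)+4\cdot\mathbf 1\big)$. Let $\kappa$ be the factor that Lemma 8 assigns to the last gate.
> 4. Form the guard $Z=\mathrm{Gate}\big(2-8\sum_i\mathrm{hat}(z_i/(2\delta))\big)$.
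> 5. Let $K_0=\kappa\odot Z$ and $Y=2(G^\Delta\odot Z)-K_0$, with the same registers and parameters in both products.
> 6. Take the program for $s_1\leftarrow s_1+Y/\Gamma$, where $\Gamma$ bounds the gain of $Y$, and convert it into layers as in Appendix A.

**Summary of CINCO.** Each gate outputs its correct bit times a factor close to one. The next gate removes the dependence on that factor exactly, so only the last bit and the last factor survive. The guard sets the result to zero when an input is too close to zero to be read as a bit. Every register except $s_1$ ends with its original contents.

## 5 Theoretical Guarantees

Lemma 4 hides a signal in one coordinate. To make the signal matter for the average error, we repeat it. Given $\eta\in(0,1]$, put $p=D^{\lceil4/\eta\rceil}$ and $d=pD$, and split $x\in\mathbb R^d$ into blocks $x^1,\dots,x^p$. For circuits $C_1,\dots,C_p$, let
$$f(x)=\big(f_{C_1}(x^1),\dots,f_{C_p}(x^p)\big).\tag{7}$$
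This block-diagonal network belongs to the same class as its blocks, and $d=n^{O(1)}$. It has two useful properties.

**Simulation.** For $\xi\in\{\pm1\}^p$, let $y(x,\xi)$ have blocks $U(x^i)+\xi_iK(x^i)e_1$. By (2), w.o.p. $f(x)=y(x,\xi)$ with $\xi_i=C_i(\mathrm{bits}(x^i))$.

**Decoding.** Given a predictor $h$, let $\hat\xi_i(x)\in\{\pm1\}$ be the sign of $h(x)^i_1-cx^i_1$. If (2) holds in block $i$ and $K(x^i)\ge1/D$, a wrong sign costs squared error at least $D^{-2}$. Hence $\mathrm{err}(h)\le d^{-\eta}$ implies
$$\frac1p\sum_{i=1}^p\Pr\big[\hat\xi_i(x)\ne C_i(\mathrm{bits}(x^i))\big]\le o(1)+D^3d^{-\eta}=o(1).\tag{8}$$

### 5.1 Noiseless Labels

**Theorem 9.** Under Assumption 3 there is a constant $L$ such that, for every leak $\lambda$ and every $\eta>0$, no polynomial-time learner achieves error $d^{-\eta}$ on all orthogonal networks with $L$ hidden layers. The same holds for $\theta$-balanced networks, for every $\theta>0$.

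*Proof.* We may assume $\eta\le1$. Take $L=L(\Delta)$ from Lemma 4, and suppose such a learner exists. We are given an oracle $O$, which we apply to $n$-bit strings by reading their first $n_0$ bits.

To create an example, draw $x$, set $\xi_i=O(\mathrm{bits}(x^i))$, and return $(x,y(x,\xi))$. Run the learner on such examples to obtain $h$. Then draw a new $x$ and a uniform index $i$, and accept if $\hat\xi_i(x)=O(\mathrm{bits}(x^i))$. With the learner's time bound enforced, this takes polynomial time.

Suppose $O$ is a member $C$ of the pseudorandom family. Then w.o.p. all examples coincide with examples from (7) with every $C_i=C$. By (8), we accept with probability at least $2/3-o(1)$.

Suppose instead that $O$ is uniformly random. The last query is new with probability $1-o(1)$, so we accept with probability at most $1/2+o(1)$. This contradicts Assumption 3. ∎

**Theorem 10.** There is an absolute constant $L$ with the following property. For every $\lambda$ and $\eta>0$ there is $\gamma>0$ such that, for infinitely many $d$, no SQ learner making at most $2^{d^\gamma}$ queries of tolerance at least $2^{-d^\gamma}$ achieves error $d^{-\eta}$ on all orthogonal networks with $L$ hidden layers. The same holds for $\theta$-balanced networks, for every $\theta>0$.

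*Proof.* Again assume $\eta\le1$. In (7), let the $C_i$ be independent, uniformly random signed parities $u\mapsto\pm(-1)^{\sum_{l\in S}u_l}$. These are $(n,2)$-circuits, because the alternating sum over $j$ of the gates $\mathbf 1[\sum_{l\in S}u_l\ge j]$ is the parity bit. A random signed parity takes independent uniform values at any two distinct points.

For any $\Phi(x,\xi)\in[-1,1]$, consider the following random variable, which depends on the circuits:
$$X_\Phi=\mathbb E_x\,\Phi\big(x,(C_i(\mathrm{bits}(x^i)))_{i\le p}\big).$$
Its mean is $\bar\Phi=\mathbb E\,\Phi(x,\xi)$, where $\xi$ is uniform and independent of $x$. Its variance is the average, over independent $x$ and $x'$, of the covariance between the two integrands. That covariance vanishes unless $x$ and $x'$ have the same bits in some block. The variance is thus at most $p2^{-n}$, and Chebyshev's inequality gives
$$\Pr\big(|X_\Phi-\bar\Phi|>2^{-n/4}\big)\le p\,2^{-n/2}.\tag{9}$$

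Choose $\gamma$ so that $d^\gamma\le\sqrt n$. Fix the learner's random coins, and answer each query $Q$ by $\bar\Phi$, where $\Phi(x,\xi)=Q(x,y(x,\xi))$. The resulting queries and predictor $h$ do not depend on the circuits. The true value of a query is within $e^{-\Omega(n)}$ of $X_\Phi$. By (9) and a union bound, all answers are within tolerance with probability $1-o(1)$.

Finally, apply (9) to $\Phi=\frac1p\sum_i\mathbf 1[\hat\xi_i(x)\ne\xi_i]$, for which $\bar\Phi=1/2$. With probability $1-o(1)$, inequality (8) fails, and so $\mathrm{err}(h)>d^{-\eta}$. By averaging, there are fixed circuits and a valid oracle on which the learner fails with probability $1-o(1)$. ∎

An orthogonal network is also a normalizing flow. For the task of learning its output distribution, even constant accuracy is hard.

**Theorem 11.** Under Assumption 3, with $L$ as in Theorem 9, no polynomial-time algorithm does the following for all orthogonal networks $f$ with $L$ hidden layers: given examples $(x,f(x))$, output with probability at least $2/3$ a polynomial-time sampler whose law is within total variation distance $0.9$ of the law of $f(x)$.

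### 5.2 Noisy Labels

The graduated leaky softplus of [10] is
$$\varrho_\tau(t)=\tfrac1\tau\big(\ln(1+e^{\tau t})-\ln(1+e^{-\lambda\tau t})\big).$$
It tends to $\phi$ as the temperature $\tau$ grows. Let $f_\tau$ be the network (1) with activation $\varrho_\tau$. Since $f_\tau(x)=f_1(\tau x)/\tau$, raising the temperature amounts to rescaling the first and last layers, which leaves their condition numbers equal to one.

Consider labels $y=f_\tau(x)+\mathcal N(0,\varsigma^2I_d)$ with fixed $\varsigma>0$. A geometric temperature schedule reaches $\tau$ from $1$ in $O(\log\tau)$ stages. The next theorem shows that these stages cannot all take time polynomial in $d$.

**Theorem 12.** Under Assumption 3, with $L$ as in Theorem 9 and any $\eta>0$, no learner running in time $\tau\cdot\mathrm{poly}(d)$ achieves error $d^{-\eta}$ on all orthogonal networks $f_\tau$ for all $\tau\ge1$.

The low-degree method of [21] gives complementary upper bounds.

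**Theorem 13.** Fix $L$ and $\varsigma\ge0$, and let $\epsilon\le1/2$. Orthogonal leaky ReLU networks can be learned to error $\epsilon$ in time $d^{O(1/\epsilon)}$. Orthogonal networks $f_\tau$ can be learned to error $\epsilon$ in time $d^{O((1+\tau^2)\log^2(1/\epsilon))}$.

In particular, the error $d^{-\eta}$ in Theorem 9 cannot be replaced by a constant.

## 6 Conclusion and Future Work

This paper showed that Gaussian inputs, invertible activations, orthogonal weights and complete noiseless outputs do not together make constant-depth networks learnable. A general guarantee for training such networks must use some further property of the teacher. The depth $L$ here is large and has not been optimized, and the construction depends on exact cancellation between layers.

Four questions remain open: **1)** the smallest depth at which hardness begins, **2)** whether it survives inverse-polynomial perturbations of the weights, **3)** whether it holds when the learner chooses the inputs, and **4)** whether the quasi-polynomial bound at fixed temperature can be made polynomial.

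## A Proof of Lemma 4

The proof has four steps.

- **Step 1:** Verify the program in Algorithm 1.
- **Step 2:** Remove the offsets $q$, so that no biases are needed.
- **Step 3:** Convert the program into a balanced network.
- **Step 4:** Convert it into an exactly orthogonal network.

### A.1 Step 1

By (6) and Lemma 6, both $\mathrm{clip}(z/\delta)$ and $\mathrm{hat}(z/(2\delta))$ are cheap, since the shifts involved have gain at most $2n^{3/2}\delta\le1$. Lemmas 6 and 8 then show that every $G^j$ and the guard $Z$ are cheap. So is $\kappa$, which is the output of the last gate when its argument is replaced by the constant $2$. By Lemma 7, $Y$ is cheap.

We use the bounds $\|A_j\|,\|\vartheta_j\|\le n^2$ for every circuit. Then all parameters, the number $m$ of registers, the gain $\Gamma$ and the function $K_0\ge0$ are independent of $C$. The defining formulas evaluate $K_0$ in polynomial time. The cost of $Y$ is bounded in terms of $\Delta$ alone, and we pad the program to exactly $N=N(\Delta)$ steps.

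Let $\mathcal E$ be the event that every factor $\kappa_i$, including that of the guard, is within $\epsilon=1/(4n^2)$ of one. This event holds w.o.p. and does not depend on $C$. We claim that on $\mathcal E$,
$$Y(s)=C(\mathrm{bits}(s))\,K_0(s).\tag{10}$$

If some $|z_i|\le\delta$, the argument of the guard is at most $-2$. Then $Z=0$, and both sides of (10) vanish.

Otherwise $G^0=\mathrm{bits}(s)$. Suppose $G^{j-1}$ is within $\epsilon$, in each coordinate, of the true bit vector $u$ at layer $j-1$. Each coordinate of $8(A_ju-\vartheta_j)+4\cdot\mathbf 1$ is at least $4$ if its gate fires, and at most $-4$ if not. Replacing $u$ by $G^{j-1}$ changes it by at most $8n^2\epsilon=2$. By Lemma 8, each coordinate of $G^j$ is exactly the true bit times its factor $\kappa_i$, which continues the induction.

Thus $G^\Delta=\kappa$ if the circuit outputs $+1$, and $G^\Delta=0$ if it outputs $-1$. These cases give $Y=K_0$ and $Y=-K_0$ respectively, which proves (10).

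With probability $1-O(1/n)$, all $|z_i|\ge2\delta$, and the argument of the guard equals $2$. On $\mathcal E$, both $Z$ and $\kappa$ are then within $\epsilon$ of one. The registers of the last product are independent of them, so Lemma 7 gives
$$\Pr(K_0\ge1/2)=1-O(1/n).\tag{11}$$

### A.2 Step 2

Add Gaussian registers $g_1,\dots,g_M$ with $M=\lceil n\max\{m,\Gamma\}\rceil$. Put
$$\nu=\mathbb E\psi(g_1)=\frac{1-\mu}{\sqrt{2\pi}},\qquad v=\frac1{M\nu}\sum_{i=1}^M\psi(g_i).$$
Replace each offset $q$ in (3) by $qv$. Once the $g_i$ are included among the source registers, every step has the form
$$s_T\leftarrow s_T+A\,\psi(s_S),\qquad\|A\|\le2/n.\tag{12}$$

The function $\psi$ is positively homogeneous. So when $v>0$, the new steps act on $s/v$ exactly as the old steps acted on $s$. The new program therefore maps
$$(s,g)\longmapsto\big(s+\Gamma^{-1}v\,Y(s/v)\,e_1,\ g\big).\tag{13}$$

The variable $v$ has mean one and is $(\nu\sqrt M)^{-1}$-Lipschitz in $g$. Gaussian concentration gives $|v-1|\le1/(4\sqrt m)$ w.o.p., and then $|v^{-2}-1|\le m^{-1/2}$.

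Given such a $g$, the vector $s/v$ has law $\mathcal N(0,v^{-2}I_m)$. Its likelihood ratio against $\mathcal N(0,I_m)$ has second moment
$$\big(1-(v^{-2}-1)^2\big)^{-m/2}\le(1-1/m)^{-m/2}\le2.$$
By the Cauchy–Schwarz inequality, an event of probability $\pi$ for $s$ has probability at most $\sqrt{2\pi}$ for $s/v$. Consequently (10) holds at $s/v$ w.o.p., and by (11), $K_0(s/v)\ge1/2$ with probability $1-o(1)$. Also $\mathrm{bits}(s/v)=\mathrm{bits}(s)$.

It now suffices to realize $c$ times the map (13), for a constant $c\in(0,1]$. Extra coordinates are allowed if their outputs are efficiently computable and independent of $C$. Indeed, define
$$K=c\,\Gamma^{-1}v\,K_0(s/v)$$
when $v\ge1/2$, and $K=0$ otherwise. Then (2) holds w.o.p. With probability $1-o(1)$ we have $K\ge c/(4\Gamma)$, which is at least $1/D$ because $D\ge n\Gamma$.

### A.3 Step 3

Let $\bar\phi(t)=-\phi(-t)$. Sign changes in the adjacent weight matrices let each neuron apply either $\phi$ or $\bar\phi$. Note that $\bar\phi(\phi(t))=\lambda t$. A step (12) is implemented as follows.

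1. In two layers, apply $\phi\circ\phi=\psi$ on $S$ and $\bar\phi\circ\phi$ elsewhere.
2. Apply the linear shear $\Sigma$ that adds $\lambda A$ times the $S$ coordinates to the $T$ coordinates.
3. In two layers, apply $\bar\phi\circ\bar\phi$ on $S$ and $\bar\phi\circ\phi$ elsewhere.

The $T$ coordinates end as $\lambda^2(s_T+A\psi(s_S))$, and every other coordinate is multiplied by $\lambda^2$. By homogeneity, $4N$ layers realize $\lambda^{2N}$ times the program. Prepending pairs of layers $\bar\phi\circ\phi$ brings the depth to $L=6N+2$.

Each weight matrix is a product of diagonal sign matrices and at most one shear. It is therefore within $2/n$ of a diagonal sign matrix.

It remains to check that the neurons are balanced. Let $\rho_j$ be the root mean square distance between the state of the program after $j$ steps and its initial state. Using the norm bounds in (3), $|\psi(t)|\le|t|$ and $\mathbb Ev^2\le4$, we get
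$$\rho_{j+1}\le\rho_j+(3+\rho_j)/n.$$
Hence $\rho_j=O(1/n)$ for $j\le N$. A register can change sign only if it starts within $n^{-1/2}$ of zero or moves by at least $n^{-1/2}$. For each register this has probability $O(n^{-1/2})$.

Up to a fixed sign, the input of each neuron has the sign of one register at some point of the program. It is thus positive with probability $1/2+O(n^{-1/2})$. This proves the lemma for balanced networks, with $U(x)=cx$.

### A.4 Step 4

Only the shears in Step 3 fail to be orthogonal. We replace each by two further layers.

**Factoring a shear.** By the singular value decomposition of $A$, the shear $\Sigma$ is orthogonally conjugate to a direct sum of $1\times1$ identity blocks and blocks
$$\begin{pmatrix}1&0\\a&1\end{pmatrix},\qquad 0\le a\le2/n.$$
Such a block has singular values $\omega$ and $1/\omega$, where $\omega-1/\omega=a$. For large $n$ we have $1\le\omega\le1/\lambda$.

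Let $\Lambda=\mathrm{diag}(1,\lambda)$, and let $R_t$ be the rotation by angle $t$. The matrix $\Lambda R_t\Lambda$ has determinant $\lambda^2$. Its largest singular value moves continuously from $1$ at $t=0$ to $\lambda$ at $t=\pi/2$. For some $t$, its singular values are therefore $\lambda\omega$ and $\lambda/\omega$.

Treating each $1\times1$ block as the product $\lambda\cdot1$, we obtain
$$\lambda\Sigma=O_3\Lambda_2O_2\Lambda_1O_1,\tag{14}$$
where the $O_i$ are orthogonal and the $\Lambda_i$ are diagonal with entries in $\{1,\lambda\}$. It remains to realize such a diagonal matrix by one layer.

**Creating two large coordinates.** Let $w=(s,g)\in\mathbb R^{m'}$ be the working coordinates. Add two further Gaussian blocks, each of dimension $M'=m'^3$.

The first layer applies $\phi$ everywhere. Next, rotate each new block so that one of its coordinates equals $M'^{-1/2}$ times the sum of its entries. Call these two coordinates $\beta_1$ and $\beta_2$. The second layer applies $\bar\phi$ to the working coordinates, which then hold $\lambda w$.

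Each $\beta_i$ is a 1-Lipschitz function of the input, with mean $(1-\lambda)\sqrt{M'/(2\pi)}$. Also $\|w\|\le2\sqrt{m'}$ w.o.p. Hence w.o.p.
$$\lambda^L\beta_i>\sqrt{m'+1}\,\|w\|\qquad(i=1,2).\tag{15}$$
The other coordinates of the new blocks simply pass through $\phi$ in every later layer.

**Realizing a diagonal matrix.** Group $\beta_1$ with the working coordinates that are to be multiplied by $1$. Suppose the group has $k$ members. Apply an orthogonal map that sends the axis of $\beta_1$ to $\mathbf 1/\sqrt k$. If $\beta_1/\sqrt k$ exceeds the norm of the working vector, all $k$ coordinates become positive. Then $\phi$ acts as the identity, and we rotate back.

In the same layer, group $\beta_2$ with the remaining working coordinates, and send its axis to the normalized all-minus-ones vector. Under the corresponding condition, all these coordinates become negative. Then $\phi$ multiplies them by $\lambda$, and we rotate back.

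No layer increases the norm of the working vector. The coordinate $\beta_1$ never changes, while $\beta_2$ shrinks by $\lambda$ in each diagonal layer and is unchanged otherwise. Thus (15) guarantees both sign conditions in every diagonal layer.

By (14), six layers now realize $\lambda^3$ times a step (12). Merging consecutive orthogonal maps gives an orthogonal network with $L=6N+2$ hidden layers. On the event (15), its working output is $c=\lambda^{3N+1}$ times the output of the program. Its other outputs are $\beta_1$, $\lambda^{2N}\beta_2$, and iterates of $\phi$ applied to the leftover coordinates. None of these depends on $C$. Taking them, together with $cw$, as $U(x)$ completes the proof. ∎

## B Proof of Theorem 11

Use (7) with $p=D^4$. Given an oracle $O$, train the supposed algorithm on simulated examples, as in the proof of Theorem 9. Draw one vector $y$ from its sampler. Let $u_i$ be the first $n_0$ entries of $\mathrm{bits}(y^i)$. Accept if all of the following hold:

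1. The $u_i$ are distinct, and none was queried during training.
2. $\|y\|^2\le2d$.
3. $\sum_iy^i_1\,O(u_i)\ge p/(2D)$.

Suppose $O$ is uniformly random. Given the training transcript and any $y$ that satisfies the first two conditions, the values $O(u_i)$ are independent signs. By Hoeffding's inequality, the third condition has probability at most
$$\exp\Big(-\frac{p^2}{16D^2d}\Big)=e^{-D/16}.$$

Now suppose $O=C$ belongs to the pseudorandom family, and first consider a fresh true output $y=f(x)$. By Lemma 4, w.o.p. $\mathrm{bits}(y^i)=\mathrm{bits}(x^i)$ for all $i$. The first condition therefore holds with probability $1-o(1)$, whatever the training transcript. So does the second, since $\|f(x)\|\le\|x\|$. Moreover, w.o.p.
$$\sum_iy^i_1\,C(u_i)=c\sum_ix^i_1\,C(\mathrm{bits}(x^i))+\sum_iK(x^i).$$
The first term on the right is a centered Gaussian with standard deviation at most $D^2$. By Lemma 4 and Markov's inequality, the second is at least $3D^3/4$ with probability $1-o(1)$. The threshold in the third condition is $D^3/2$, so a true output passes with probability $1-o(1)$.

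A sampler within total variation distance $0.9$ therefore passes with probability at least $0.1-o(1)$. Overall we accept with probability at least $1/15-o(1)$, which contradicts Assumption 3. ∎

## C Proofs of Theorems 12 and 13

### C.1 Theorem 12

We may assume $\eta\le1$. We have $|\varrho_\tau-\phi|\le(\ln2)/\tau$ everywhere, and orthogonal leaky ReLU layers are 1-Lipschitz. Induction over the layers gives $\|f_\tau(x)-f(x)\|\le L\sqrt d/\tau$.

Suppose a learner runs in time $\tau d^a$, and set $\tau=d^{a+2}$. The Kullback–Leibler divergence between its noisy data sets under $f_\tau$ and under $f$ is at most
$$\tau d^a\cdot\frac{L^2d}{2\varsigma^2\tau^2}=O(1/d).$$
Add Gaussian noise to examples from $f$, and run the learner on them. By Pinsker's inequality, with probability at least $2/3-o(1)$ its predictor has error at most $d^{-\eta}$ against $f_\tau$. Its error against $f$ is then at most
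$$2d^{-\eta}+2L^2/\tau^2\le d^{-\eta/2}.$$
The running time is polynomial in $d$. The proof of Theorem 9 applies unchanged with success probability $2/3-o(1)$, and gives a contradiction. ∎

### C.2 Theorem 13

Let $F$ be one output coordinate, and let $\omega_k$ be the squared Gaussian $L^2$ norm of its degree-$k$ Hermite component. We use the standard identity
$$\mathbb E\|\nabla^jF\|_{\mathrm F}^2=\sum_kk(k-1)\cdots(k-j+1)\,\omega_k.\tag{16}$$

It suffices to find a degree $r$ with $\sum_{k>r}\omega_k\le\epsilon/2$. There are $d^{O(r)}$ Hermite coefficients of degree at most $r$. The labels have bounded fourth moments, so by hypercontractivity each coefficient has a one-sample estimate of variance $2^{O(r)}$. Averaging over $d^{O(r)}/\epsilon$ samples makes the expected estimation error at most $\epsilon/6$ per output coordinate. Markov's inequality then gives total error at most $\epsilon$ with probability at least $2/3$.

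**Leaky ReLU.** Here $F$ is 1-Lipschitz. Taking $j=1$ in (16) shows that $r=\lceil2/\epsilon\rceil$ suffices.

**Leaky softplus.** The derivative of $\varrho_1$ is analytic and bounded by $2$ on the strip $|\mathrm{Im}\,t|\le1$. Cauchy's estimate gives $|\varrho_\tau^{(l)}|/l!\le2\tau^{l-1}$ on the real line for $l\ge1$.

For a smooth map $h:\mathbb R^d\to\mathbb R^d$, view $\nabla^jh(x)$ as a $d\times d^j$ matrix, and define the formal series
$$H_h(t)=\sum_{j\ge1}\sup_x\|\nabla^jh(x)\|\,\frac{t^j}{j!}.$$
Multiplying $h$ by an orthogonal matrix does not change $H_h$.

Faà di Bruno's formula expresses $\nabla^j\varrho_\tau(h)$ through symmetrized row-wise Kronecker products of derivatives of $h$. A row-wise Kronecker product is a submatrix of the full Kronecker product, so its norm is at most the product of the norms. Coefficient by coefficient, this gives
$$H_{\varrho_\tau(h)}\le\sum_{l\ge1}2\tau^{l-1}H_h^l=\frac{2H_h}{1-\tau H_h}.$$
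Starting from $H(t)=t$ and iterating $L$ times yields
$$H_{f_\tau}(t)\le\frac{2^Lt}{1-(2^L-1)\tau t}.$$
With $B=2^L\max\{1,\tau\}$, it follows that $\|\nabla^jF\|_{\mathrm F}\le j!\,B^j$.

Take $j=\lceil\log_2(2/\epsilon)\rceil$ and $r=\lceil4j^2B^2\rceil$. For $k>r$, the falling factorial in (16) is at least $(r/2)^j$. Therefore
$$\sum_{k>r}\omega_k\le\frac{(jB)^{2j}}{(r/2)^j}\le2^{-j}\le\frac\epsilon2.$$
Since $r=O((1+\tau^2)\log^2(1/\epsilon))$, the theorem follows. ∎
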